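# A weighted pattern-matrix learning algorithm for adaptive MDPs: minimax discounted regret up to logarithmic factors, without communicating structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Markov decision process with finitely many states and actions and known rewards, whose transition law is known only to lie in a given set $D$. The controller has a single trajectory. No communication or recurrence is assumed, so actions may be irreversible.

For every $D$ and every known discount factor $1-\tau\ge1/2$, we determine the minimax discounted regret by an explicit recursion, up to an additive constant and a factor polylogarithmic in $1/\tau$. The constants depend only on the numbers of states and actions. If $D$ is semialgebraic, one plus the minimax regret has order $\tau^{-\alpha}$ up to logarithmic factors. The exponent $\alpha\in[0,1]$ is rational, and it is computable when the data are rational. Such a class admits uniformly nearly optimal policies as $\tau\to0$ exactly when $\alpha<1$. Examples show that every rational exponent in $[0,1]$ occurs.

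**Keywords:** adaptive Markov decision processes, multichain case, pattern matrix, vanishing discount, minimax regret, semialgebraic sets.

## 1 Introduction and notation

Iki et al. [11] studied adaptive Markov decision processes (MDPs) that are regularly communicating: there is one communicating class, and all other states are transient under every policy. Their algorithm learns the pattern matrix of the process. By letting the discount factor $1-\tau$ tend to one, they obtain policies whose average rewards tend to the optimum.

Their structural assumption makes every experiment harmless in the long run. Without it, an action may close off part of the state space forever, and whether it is worth trying depends on what is known beforehand. This leads to the following question. *Given an arbitrary set $D$ of transition laws, how nearly optimal can one policy be on all of $D$ as $\tau\to0$?*

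We answer this question up to logarithmic factors, for finite models with known rewards and known $\tau$. The zero–one pattern matrix is replaced by a matrix of weights that records how well each transition is known. The results are as follows.

* For every $D$, a recursion over such matrices gives the minimax discounted regret, up to an additive constant and a factor $O(\log^{2N}(1/\tau))$, where $N$ is the number of states. A learning algorithm attains the bound (Theorem 3.1).
* A subset of $D$ of bounded size is already as hard as $D$, to the same accuracy (Corollary 3.2).
* Every semialgebraic $D$ has a rational regret exponent. For rational data the exponent is computable, and uniform near optimality as $\tau\to0$ is decidable (Theorem 3.3).
* An exponent below one yields a nearly average-optimal sequence in the sense of [11] (Theorem 3.4).

The constants are large, and no computational efficiency is claimed.

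Earlier regret theory for a single trajectory generally assumes that mistakes can be repaired. For minimax rates under bounded diameter or span, refer to [12, 4]. For instance-dependent rates under recurrence or communication, refer to [9, 14, 3]. Hutter [10] showed that Bayes policies are self-optimizing whenever the class admits such policies, and the sufficient conditions of Ryabko and Hutter [17] require recoverability. Irreversible actions are allowed in the work of Chatterjee, Doyen, Raskin and Sankur [5], who decide the value-one problem for parity objectives when $D$ is finite.

The closest general theory is that of the decision-estimation coefficient of Foster et al. [8, 7]. It treats arbitrary model classes, but the system is reset after each episode. The alternation in our recursion between a reference model, a decision and a nearby model follows that work. What has to be added is a treatment of rare irreversible transitions. Corollary 3.2 is analogous to the two-point principle of Donoho and Liu [6], and Theorem 3.3 to the classification of finite partial monitoring games [1]. The algorithm borrows the distinction between known and unknown parts of a model from [13], and phases governed by counts from [12]. We know of no earlier determination of the minimax rate for arbitrary classes without resets or recoverability.

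We now formulate the model. The state space is $S=\{1,\dots,N\}$, and $A(i)$ is the finite nonempty set of actions at $i$. Let
$$Z=\{(i,a):i\in S,\ a\in A(i)\},\qquad m=|Z|.$$
Elements of $Z$ are *pairs*, and elements $e=(z,j)$ of $Z\times S$ are *edges*. The reward $r:Z\to[0,1]$ is known. The set of all transition laws is
$$\mathbb Q=\Big\{q:Z\times S\to[0,1]\ \Big|\ \sum_j q(z,j)=1\text{ for all }z\Big\}.$$
The state and the pair at time $t\ge0$ are $X_t$ and $Z_t$. The set of deterministic stationary policies is $F$.

General policies may be randomized and history dependent. A rule that uses private randomness, such as a mixture of policies, is equivalent to a single policy for all $q$ at once. Indeed, the transition probabilities cancel from the conditional law of that randomness given the history.

Throughout, $0<\tau\le1/2$ and $\beta=1-\tau$. For the initial state $i$, put
$$v_\tau(i,q|\pi)=E\sum_{t\ge0}\beta^tr(Z_t),\qquad \psi(i,q|\pi)=\liminf_{T\to\infty}\frac1TE\sum_{t<T}r(Z_t).$$
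Let $v_\tau(i,q)$ and $\psi(i,q)$ be the suprema over $\pi$. The *regret* of $\pi$ is
$$\operatorname{Reg}_\tau(i,q|\pi)=v_\tau(i,q)-v_\tau(i,q|\pi)\in[0,1/\tau].$$

A *weight* is a bounded function $w:\mathbb Q\to[0,\infty)$, and $\|w\|$ is its supremum. Define
$$R_\tau(i,w)=\inf_\pi\sup_{q}w(q)\operatorname{Reg}_\tau(i,q|\pi).\tag{1.1}$$
The minimax regret of a nonempty set $D\subset\mathbb Q$ is $R_\tau(i,D)=R_\tau(i,1_D)$. General weights allow regret bounds that depend on $q$.

A family $(\pi^\tau)$ is *uniformly nearly optimal* for $D$ at $i$ if
$$\lim_{\tau\to0}\ \sup_{q\in D}\tau\operatorname{Reg}_\tau(i,q|\pi^\tau)=0.\tag{1.2}$$
The property considered in [11] is that a sequence $(\pi^k)$ satisfy
$$\lim_{k\to\infty}\psi(i,q|\pi^k)=\psi(i,q)\qquad\text{for every }q\in D.\tag{1.3}$$

For $z=(i,a)$, let
$$c_q(z)=v_\tau(i,q)-r(z)-\beta\sum_jq(z,j)v_\tau(j,q).$$
We use the following standard facts.

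**Lemma 1.1** (cf. [16]).

(i) We have $0\le c_q\le1/\tau$, $\min_ac_q(i,a)=0$, and $\operatorname{Reg}_\tau(i,q|\pi)=E\sum_t\beta^tc_q(Z_t)$.

(ii) For fixed $q$, $v_\tau(i,q)=\psi(i,q)/\tau+O(1)$, and the optimal $k$-step reward divided by $k$ tends to $\psi(i,q)$. Some $f\in F$ is average optimal from every state.

(iii) For $f\in F$, $\psi(i,q|f)$ is continuous in $q$ on each set of laws with a fixed support.

Section 2 defines the recursion and proves the estimates behind it. Section 3 contains the algorithm and the theorems. Examples are given in Section 4. The letters $C,C_1,\dots$ denote constants depending only on $N$ and $m$.

## 2 Preliminary lemmas

Fix $\tau$. A *weighted pattern matrix*, or *pattern*, is a function $n:Z\times S\to\{0\}\cup[1,\infty)$ such that
$$n(z):=\sum_jn(z,j)\le1/\tau\qquad(z\in Z).$$
It should be read as a table of transition counts. The laws compatible with it form the set
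$$B(n)=\Big\{q\in\mathbb Q\ \Big|\ \sum_{j:\,n(z,j)>0}\frac{n(z,j)^2}{q(z,j)}\le(n(z)+N)^2\text{ for all }z\Big\},\tag{2.1}$$
where a positive number divided by zero is infinite. This is a chi-square confidence region. It is nonempty, since we may take $q(z,j)=n(z,j)/n(z)$ in every nonzero row.

For $e=(z,j)$, put
$$p_n(e)=\frac{n(e)}{1+n(z)},\qquad
\lambda_n(e)=\begin{cases}1,&n(e)=0,\\[2pt] \dfrac1{1+n(z)},&n(e)>0,\end{cases}\qquad
p_n^q(e)=q(e)(1-\lambda_n(e)).$$
Thus $p_n^q$ describes the process with law $q$ when it is stopped after an edge $e$ with probability $\lambda_n(e)$. The kernel $p_n$ is a reference version of that process. It is killed with probability $1/(1+n(z))$ at each use of $z$.

For $f\in F$, let $x_n^{i,f}(z)$ be the expected number of uses of $z$ under $p_n$ and $f$, starting from $i$. For a cost $G:Z\to[0,\infty)$, put
$$U_nG(i)=\min_{f\in F}\sum_zx_n^{i,f}(z)G(z).$$
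All row sums of $p_n$ are less than one. Hence $u=U_nG$ is the unique solution of
$$u(i)=\min_{a\in A(i)}\Big\{G(i,a)+\sum_jp_n((i,a),j)\,u(j)\Big\}.\tag{2.2}$$

For a weight $w$, a pattern $n$ and an edge $e$, define the weight
$$w_{n,e}(q)=w(q)\,q(e)\,1_{B(n)}(q).$$
Set $\Phi_0=0$. For $d\ge1$, set
$$G_d^{n,w}(z)=\sup_{q\in B(n)}w(q)c_q(z)+\sum_j\lambda_n(z,j)\,\Phi_{d-1}\big(j,w_{n,(z,j)}\big),\tag{2.3}$$
$$\Phi_d(i,w)=\sup_nU_nG_d^{n,w}(i).\tag{2.4}$$

In words, nature presents data $n$, and the controller runs a stationary policy until it is stopped. Each step is charged the worst weighted regret compatible with the data. The last step is also charged for the remaining problem, in which every law is reweighted by the probability it gives to the last edge.

By induction, $\Phi_d(i,w)$ is nondecreasing and positively homogeneous in $w$. It is also bounded by $\|w\|$ times a number depending only on $d,N,\tau$.

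Put $\kappa=3N^2+2$.

**Lemma 2.1.** Let $q\in B(n)$ and $n(z)>0$. Then
$$n(z)\sum_{j:\,n(z,j)=0}q(z,j)\le\kappa-2.\tag{2.5}$$
If $e=(z,j)$ and $n(e)>0$, the ratio $\xi_q(e)=p_n^q(e)/p_n(e)=n(z)q(e)/n(e)$ satisfies
$$\frac1\kappa\le\xi_q(e)\le\kappa,\qquad|\xi_q(e)-1|\le\frac{\kappa}{\sqrt{n(e)}},\qquad\log\xi_q(e)\ge\xi_q(e)-1-\frac\kappa{n(e)}.\tag{2.6}$$

*Proof.* Write $n_j=n(z,j)$, $a_j=n(z)q(z,j)$ and $J=\{j:n_j>0\}$. Since $n(z)\ge1$, (2.1) gives
$$\sum_{j\in J}\frac{(a_j-n_j)^2}{a_j}+\sum_{j\notin J}a_j=\sum_{j\in J}\frac{n_j^2}{a_j}-n(z)\le2N+\frac{N^2}{n(z)}\le\kappa-2.$$
This proves (2.5).

For $j\in J$ we get $(a_j-n_j)^2\le(\kappa-2)a_j$. As $n_j\ge1$, it follows that $a_j/n_j+n_j/a_j\le\kappa$. This proves the first assertion of (2.6). It also gives $(a_j-n_j)^2\le\kappa^2n_j$, which is the second. For the third, use
$$\log\frac{a_j}{n_j}\ge1-\frac{n_j}{a_j}=\frac{a_j}{n_j}-1-\frac{(a_j-n_j)^2}{a_jn_j}.\qquad\square$$

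**Lemma 2.2.** Let $q\in B(n)$ and $f\in F$. Starting from $i$, the expected number of uses of $z$ under $p_n^q$ and $f$ is at most $\kappa^{2N}x_n^{i,f}(z)$.

*Proof.* We use the tree formula for the Green function (see [15]). Let $P$ be a substochastic $N\times N$ matrix with positive defects $1-\sum_jP_{ij}$. Each entry of $(I-P)^{-1}$ is a ratio of two polynomials in the off-diagonal entries and the defects. These polynomials have nonnegative coefficients, do not depend on $P$, and are homogeneous of degrees $N-1$ and $N$.

By (2.6), the entries of $p_n^q$ and $p_n$ agree within a factor $\kappa$. The defect of row $z$ of $p_n^q$ is
$$\frac{1+n(z)\sum_{j:\,n(z,j)=0}q(z,j)}{1+n(z)},$$
so by (2.5) the defects also agree within a factor $\kappa$. The tree formula gives the result. $\square$

The next lemma turns observations into a pattern.

**Lemma 2.3.** Let $k:Z\times S\to[0,\infty)$ have row sums $k(z)\le1/\tau$. Put $n(e)=k(e)1\{k(e)\ge1\}$. Suppose that
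$$|k(z,j)-k(z)q(z,j)|\le\tfrac12\sqrt{\max\{1,k(z)q(z,j)\}}\qquad\text{for all }z,j.\tag{2.7}$$
Then $q\in B(n)$.

*Proof.* Fix $z$ with $n(z)>0$. Write $k_j=k(z,j)$, $a_j=k(z)q(z,j)$ and $J=\{j:k_j\ge1\}$.

For $j\in J$, (2.7) gives $a_j\ge1/2$ and $(k_j-a_j)^2/a_j\le1$. For $j\notin J$, it gives $a_j\le4$ and $a_j-k_j\le1$. Since $\sum_ja_j=\sum_jk_j$,
$$\sum_{j\in J}\frac{k_j^2}{a_j}=n(z)+\sum_{j\in J}\frac{(k_j-a_j)^2}{a_j}+\sum_{j\notin J}(a_j-k_j)\le n(z)+N.$$
Multiplication by $k(z)\le n(z)+N$ gives (2.1). $\square$

The last lemma is the basis of the lower bound. It says that the part of the process common to all laws in $B(n)$ carries a fixed fraction of the optimal cost. This holds even if that cost comes from very unlikely events.

Fix $n$, an initial state $i$ and a policy $\pi$. A *path* is a sequence of pairs $h=(z_0,\dots,z_t)$ starting at $i$. Write $z(h)=z_t$, and let $e_s$ be the edge from $z_s$ to the state of $z_{s+1}$. Let $\pi(h)$ be the product of the probabilities with which $\pi$ chooses the $t+1$ actions in $h$. Define
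$$\mu_q(h)=\pi(h)\prod_{s<t}\beta p_n^q(e_s),\qquad\nu(h)=\inf_{q\in B(n)}\mu_q(h).\tag{2.8}$$
The continuation of $\pi$ after $h$ and a transition to $j$ is denoted by $\pi^{h,j}$.

**Lemma 2.4.** Let $\varepsilon=e^{-20\kappa mN}/(16\kappa)$. For every $G:Z\to[0,\infty)$, every $i$ and every $\pi$,
$$Y(i,\pi):=\sum_h\nu(h)G(z(h))\ge\varepsilon^NU_nG(i).$$

*Proof.* Probabilities and expectations in this proof refer to the process with policy $\pi$ and kernel $p_n$. It is killed in finite time almost surely.

*Step 1: likelihood ratios.* Let $K_t(e)$ count the traversals of $e$ in the first $t$ steps, and put $K_t(z)=\sum_jK_t(z,j)$. The step at which the process is killed traverses no edge. In this step of the proof, sums run over edges with $n(e)>0$ and pairs with $n(z)>0$.

For $e=(z,j)$, put $\theta(e)=n(e)/n(z)$. At each use of $z$, survival is $n(z)$ times as likely as killing, and killing occurs only once. Hence
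$$EK_\infty(z)\le n(z),\qquad EK_\infty(e)\le n(e).$$
The process $M_t(e)=K_t(e)-\theta(e)K_t(z)$ is a martingale with $EM_t(e)^2\le EK_\infty(e)$. By Doob's inequality,
$$E\sup_t|M_t(e)|\le2\sqrt{n(e)}.$$

For $q\in B(n)$, (2.5) gives $\sum_j\theta(z,j)(\xi_q(z,j)-1)\ge-\kappa/n(z)$. Also $\log\beta\ge-2\tau\ge-2/n(z)$. Combining these with (2.6), we find that at every time $t$ at which the process is alive,
$$\sum_{s<t}\log\big(\beta\xi_q(e_s)\big)\ge-\Xi,$$
where
$$\Xi=\kappa\sum_e\frac{\sup_t|M_t(e)|}{\sqrt{n(e)}}+\kappa\sum_e\frac{K_\infty(e)}{n(e)}+(\kappa+2)\sum_z\frac{K_\infty(z)}{n(z)}.$$
The variable $\Xi$ does not depend on $q$, and $E\Xi\le5\kappa mN$. Thus, with probability at least $3/4$,
$$L_t:=\inf_{q\in B(n)}\prod_{s<t}\beta\xi_q(e_s)\ge e^{-20\kappa mN}\quad\text{whenever the process is alive at }t.\tag{2.9}$$

*Step 2: accumulation of cost.* Write $u=U_nG$. We may assume $u(i)>0$. Put
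$$H=\{j:u(j)>u(i)\},\qquad\widetilde G(z)=G(z)+\sum_{j\in H}p_n(z,j)u(j).$$
Let $\zeta$ be the first time at which the process is dead or in $H$. Let $\sigma$ be the first $t<\zeta$ with $\sum_{s\le t}\widetilde G(Z_s)>u(i)/2$, and put $\sigma=\infty$ if there is none.

Use the filtration in which $Z_t$ is known at time $t$. Then $\sigma$ is a stopping time, and by (2.2)
$$\sum_{s<t\wedge\zeta}\widetilde G(Z_s)+u(X_t)1\{t<\zeta\}$$
is a submartingale. Up to time $\sigma\wedge\zeta$, its first term is at most $u(i)/2$ and its second is at most $u(i)$. Optional stopping gives
$$u(i)\le u(i)/2+u(i)P(\sigma<\infty).$$
So with probability at least $1/4$, both $\sigma<\infty$ and (2.9) hold. Consequently,
$$\sum_{h\text{ avoiding }H}\nu(h)\widetilde G(z(h))=E\sum_{t<\zeta}L_t\widetilde G(Z_t)\ge\tfrac18e^{-20\kappa mN}u(i).\tag{2.10}$$

*Step 3: induction.* We prove $Y(i,\pi)\ge\varepsilon^{k+1}u(i)$ by induction on $k=|H|$. For $j\in H$, the induction hypothesis gives $Y(j,\pi')\ge\varepsilon^ku(j)$ for every $\pi'$.

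Split each path at its first entrance into $H$. The infimum of a product of nonnegative factors is at least the product of their infima, and $\beta p_n^q\ge p_n/(2\kappa)$. Therefore
$$\begin{aligned}Y(i,\pi)&\ge\sum_{h\text{ avoiding }H}\nu(h)\Big\{G(z(h))+\frac1{2\kappa}\sum_{j\in H}p_n(z(h),j)\,Y(j,\pi^{h,j})\Big\}\\&\ge\frac{\varepsilon^k}{2\kappa}\sum_{h\text{ avoiding }H}\nu(h)\widetilde G(z(h)).\end{aligned}$$
By (2.10), this is at least $\varepsilon^{k+1}u(i)$. The argument includes the case $k=0$. Since $k\le N-1$, the lemma follows. $\square$

## 3 A weighted pattern-matrix learning algorithm

Put
$$\Lambda=\lceil40\log(1/\tau)\rceil,\qquad T_0=\lceil2\tau^{-1}\log(1/\tau)\rceil.$$
The algorithm works in phases. A state $i$ receives a *label* $(d_i,w_i)$, consisting of a level and a weight, when it first becomes the starting point of a phase. Labels are never changed.

**WPMLA$(i_0,w,\tau)$:**

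1. Give the initial state $i_0$ the label $(N,w)$.
2. If the current time is at least $T_0$, use an arbitrary policy from now on. Otherwise, let $K(e)$ be the number of traversals of $e$ so far, and put $n(e)=\Lambda^{-1}K(e)1\{K(e)\ge\Lambda\}$.
3. Let $i$ be the current state. Choose $f\in F$ minimizing $\sum_zx_n^{i,f}(z)G_{d_i}^{n,w_i}(z)$, and write $x=x_n^{i,f}$.
4. Follow $f$. After each transition along an edge $e$, end the phase with probability $\lambda_n(e)$.
5. Let $e=(z,j)$ be the last edge of the phase. If $j$ has no label, give it the label
$$d_j=d_i-1,\qquad w_j=x(z)\,\lambda_n(e)\,(w_i)_{n,e}.\tag{3.1}$$
Return to step 2.

In step 2 we have $n(z)\le(T_0-1)/\Lambda\le1/\tau$, so $n$ is a pattern. A label of level $d$ is the last of a chain of $N-d+1$ distinct labelled states. Hence all levels are at least one, and the algorithm is well defined. Denote its policy by $\tilde\pi^\tau$.

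**Theorem 3.1.** There is a constant $C$, depending only on $N$ and $m$, such that for every $\tau\in(0,1/2]$, every $i_0$ and every weight $w$,
$$\frac{\Phi_N(i_0,w)}C\le R_\tau(i_0,w)\le\sup_qw(q)\operatorname{Reg}_\tau(i_0,q|\tilde\pi^\tau)\le C\Big\{\log^{2N}(1/\tau)\,\Phi_N(i_0,w)+\|w\|\Big\}.$$

*Proof of the lower bound.* Put $C_1=m(1+2N)\varepsilon^{-N}$. We show by induction on $d$ that $\Phi_d(i,w)\le C_1^dR_\tau(i,w)$ for all $i$ and $w$. The case $d=0$ is trivial.

Fix $\pi$ and a pattern $n$. With $\nu$ as in (2.8), put
$$\rho=\sup_qw(q)\operatorname{Reg}_\tau(i,q|\pi),\qquad y(z)=\sum_{h:\,z(h)=z}\nu(h)\le1/\tau.$$
For $q\in B(n)$, Lemma 1.1(i) gives $\operatorname{Reg}_\tau(i,q|\pi)\ge y(z)c_q(z)$. Hence
$$y(z)\sup_{q\in B(n)}w(q)c_q(z)\le\rho.\tag{3.2}$$

Next fix $e=(z,j)$ with $y(z)>0$. Run $\pi$ under $q\in B(n)$, and mark each traversed edge $e'$ independently with probability $\lambda_n(e')$. The marks do not affect the policy. Count only the regret incurred after the first mark, and only when that mark is on $e$. This gives
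$$\operatorname{Reg}_\tau(i,q|\pi)\ge\beta q(e)\lambda_n(e)\sum_{h:\,z(h)=z}\mu_q(h)\operatorname{Reg}_\tau(j,q|\pi^{h,j}).$$
Let $\pi'$ be the mixture of these policies $\pi^{h,j}$ with probabilities $\nu(h)/y(z)$. It does not depend on $q$. Since $\mu_q\ge\nu$,
$$\operatorname{Reg}_\tau(i,q|\pi)\ge\tfrac12\,y(z)\lambda_n(e)q(e)\operatorname{Reg}_\tau(j,q|\pi').$$
Multiplying by $w(q)$ and taking the supremum over $B(n)$ yields
$$y(z)\lambda_n(e)R_\tau(j,w_{n,e})\le2\rho.\tag{3.3}$$
This is also true when $y(z)=0$.

By (3.2), (3.3) and the induction hypothesis, $y(z)G_d^{n,w}(z)\le(1+2N)C_1^{d-1}\rho$. Lemma 2.4 now gives
$$U_nG_d^{n,w}(i)\le\varepsilon^{-N}\sum_zy(z)G_d^{n,w}(z)\le C_1^d\rho.$$
Take the supremum over $n$ and the infimum over $\pi$.

*Proof of the upper bound.* Write $\Phi=\Phi_N(i_0,w)$, and fix the true law $q$ with $w(q)>0$.

*Step 1: an invariant.* Every label satisfies $\Phi_{d_i}(i,w_i)\le\Phi$. This holds for $i_0$. If it holds for $i$, then in every phase started at $i$,
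$$\sum_zx(z)G_{d_i}^{n,w_i}(z)\le\Phi.\tag{3.4}$$
By homogeneity and (2.3), a label created in (3.1) satisfies
$$\Phi_{d_j}(j,w_j)\le x(z)G_{d_i}^{n,w_i}(z)\le\Phi.$$

*Step 2: a good event.* Generate the successive outcomes of each pair $z$ in advance, independently with law $q(z,\cdot)$. Attach an independent uniform variable $V_{z,l}$ on $[0,1]$ to the $l$-th use of $z$. The phase ends at that use if $V_{z,l}\le\lambda_n(e)$, where $e$ is the edge traversed.

Consider the number of occurrences of $j$ among the first $l$ outcomes of $z$. By Bernstein's inequality, it differs from $lq(z,j)$ by more than
$$\tfrac12\sqrt{\Lambda\max\{\Lambda,lq(z,j)\}}$$
with probability at most $2e^{-\Lambda/10}\le2\tau^4$. Since $T_0\le2\tau^{-2}$, the probability that this happens for some $z,j$ and some $l\le T_0$ is at most $4mN\tau^2$.

Next let
$$J=\#\{(z,l):l\le T_0,\ V_{z,l}\le2N\Lambda/l\},\qquad b=2mN\Lambda(1+\log T_0).$$
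Then $EJ\le b$, and Chernoff's bound gives $P(J>2b)\le e^{-b/3}\le\tau^2$.

Let $\mathcal G$ be the event that neither exception occurs. On $\mathcal G$, Lemma 2.3 with $k=K/\Lambda$ shows that $q\in B(n)$ in every phase.

*Step 3: the number of phases.* Every phase except the last ends before time $T_0$. We count these phases on $\mathcal G$.

At most $mN\Lambda$ of them end at an edge with $n(e)=0$, because each such ending increases a count that was below $\Lambda$.

Any other phase ends at the $l$-th use of some $z$ with $n(z)>0$ and $V_{z,l}\le1/(1+n(z))$. Let $K(z)\ge1$ be the count of $z$ at the start of this phase. Then
$$K(z)/\Lambda\le n(z)+N\le N(1+n(z)).$$
If $l\le2K(z)$, it follows that $V_{z,l}\le2N\Lambda/l$, so $(z,l)$ is counted in $J$. Otherwise the count of $z$ has more than doubled during the phase. This can happen at most $\log_2T_0$ times for each $z$.

Thus on $\mathcal G$ the number of phases is at most
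$$P_0:=\lceil1+mN\Lambda+2b+m\log_2T_0\rceil\le C_2\log^2(1/\tau).$$

*Step 4: the cost of one phase.* Call a phase *sound* if it is among the first $P_0$ phases, and $q\in B(n)$ holds for it and for all earlier phases. Soundness is determined at the start of the phase. On $\mathcal G$, all phases are sound.

Condition on the past at the start of a sound phase at $i$, with $w_i(q)>0$. By Lemma 2.2, (2.3) and (3.4), the expected undiscounted sum of $c_q(Z_t)$ over the phase is at most
$$\kappa^{2N}\sum_zx(z)c_q(z)\le\kappa^{2N}\Phi/w_i(q).\tag{3.5}$$
Again by Lemma 2.2, the probability that the phase ends with $e=(z,j)$ is at most
$$\kappa^{2N}x(z)q(e)\lambda_n(e)=\kappa^{2N}\,w'(q)/w_i(q),\tag{3.6}$$
where $w'$ is the weight that (3.1) would assign to $j$. By induction, (3.6) also shows that all labels created by sound phases have positive weight at $q$, almost surely.

*Step 5: summation.* For $1\le d\le N$, put
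$$W_d=E\sum\frac1{w_i(q)},$$
where the sum runs over the sound phases whose starting state $i$ has level $d$. Clearly $W_N\le P_0/w(q)$.

By (3.6), a sound phase started at $i$ creates a new label whose reciprocal weight at $q$ has conditional expectation at most $mN\kappa^{2N}/w_i(q)$. Here the reciprocal weight is counted as zero if no label is created. Each label is used in at most $P_0$ sound phases. Moreover, a label of level $d<N$ used in a sound phase was created by a sound phase of level $d+1$. Hence
$$W_d\le P_0\,mN\kappa^{2N}\,W_{d+1}\qquad(d<N).$$
It follows that $\sum_dW_d\le C_3P_0^N/w(q)$.

On every trajectory, $\sum_t\beta^tc_q(Z_t)\le\tau^{-2}$, and the terms with $t\ge T_0$ contribute at most $\beta^{T_0}\tau^{-2}\le1$. Therefore, by Lemma 1.1(i) and (3.5),
$$\operatorname{Reg}_\tau(i_0,q|\tilde\pi^\tau)\le\kappa^{2N}\Phi\sum_dW_d+\tau^{-2}P(\mathcal G^c)+1\le\frac{C_4\log^{2N}(1/\tau)\,\Phi}{w(q)}+4mN+2.$$
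Multiplication by $w(q)$ completes the proof. $\square$

**Corollary 3.2.** For every nonempty $D\subset\mathbb Q$, every $i_0$ and every $\tau$, there is a nonempty $D'\subset D$ with at most $(mN)^N$ elements such that
$$R_\tau(i_0,D')\le R_\tau(i_0,D)\le C\big\{1+\log^{2N}(1/\tau)\,R_\tau(i_0,D')\big\}.$$

*Proof.* Put $h_0=0$ and $h_d=m+mNh_{d-1}$, so that $h_N\le(mN)^N$. We claim that for all $i$, $w$ and $\eta\in(0,1)$, there is a set $D'\subset\{w>0\}$ with at most $h_d$ elements and
$$\Phi_d(i,w1_{D'})\ge\eta\,\Phi_d(i,w).$$

The case $d=0$ is trivial. For $d\ge1$, choose $n$ attaining (2.4) within the factor $\sqrt\eta$. For each $z$ with a positive supremum in (2.3), choose a law attaining it within the same factor. For each edge, take the set given by the induction hypothesis with the factor $\sqrt\eta$. By monotonicity, the union of these choices proves the claim.

Take $w=1_D$ and $\eta=1/2$. If the resulting set is empty, replace it by any one element of $D$. Now apply Theorem 3.1 to $D$ and to $D'$. $\square$

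A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. Examples are finite sets, polytopes, classes specified by conditions on their supports, and polynomial images of such sets.

**Theorem 3.3.** Let $D\subset\mathbb Q$ be nonempty and semialgebraic, and fix $r$ and $i_0$.

(i) There are a rational number $\alpha\in[0,1]$ and numbers $a,b>0$ such that, for all small $\tau$,
$$a\,\tau^{-\alpha}\le1+R_\tau(i_0,D)\le b\,\tau^{-\alpha}\log^{2N}(1/\tau).$$

(ii) A uniformly nearly optimal family for $D$ at $i_0$ exists if and only if $\alpha<1$. In that case WPMLA$(i_0,1_D,\tau)$ is such a family.

(iii) If $r$ and the coefficients in a given description of $D$ are rational, then $\alpha$ can be computed from them. In particular, the existence question in (ii) is decidable.

*Proof.* We use three facts from real algebraic geometry [2].

* A set defined by a first-order formula over the ordered field of real numbers is semialgebraic.
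* Sentences of this kind with rational coefficients are decidable.
* A positive semialgebraic function of $\tau$ is asymptotic, as $\tau\downarrow0$, to a positive multiple of a rational power of $\tau$.

The discounted optimality equation defines $v_\tau(i,q)$, and hence $c_q(z)$, by a first-order formula in $(q,\tau)$. When the recursion for $\Phi_N(i_0,1_D)$ is expanded, every weight that occurs has the form
$$q\longmapsto1_D(q)\prod_{l=1}^k1_{B(n_l)}(q)\,q(e_l),\qquad k\le N.$$
For each of the finitely many sequences of edges, this is a semialgebraic function of $(q,n_1,\dots,n_k)$. The definitions of a pattern, of $p_n$ and of $\lambda_n$ are first-order. So are the equation (2.2) and the suprema in (2.3) and (2.4).

We can therefore write down a first-order formula for the graph of $\varphi(\tau)=1+\Phi_N(i_0,1_D)$. It follows that $\varphi(\tau)\sim a_0\tau^{-\alpha}$ with $a_0>0$ and $\alpha$ rational. Theorem 3.1 gives $1\le\varphi(\tau)\le1+C/\tau$, so $0\le\alpha\le1$. It also gives (i).

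If $\alpha=1$, then $\tau R_\tau(i_0,D)$ is bounded away from zero for small $\tau$, because the lower bound has no logarithmic loss. If $\alpha<1$, the upper bound of Theorem 3.1 gives (1.2). This proves (ii).

For (iii), enumerate the fractions $k/l\in[0,1]$. For each one, decide the sentence
$$\exists\,a,b,\tau_0>0\quad\forall\tau\in(0,\min\{\tau_0,1/2\}):\qquad a\le\tau^k\varphi(\tau)^l\le b.$$
It is true exactly when $k/l=\alpha$, so the search terminates. $\square$

We finally return to the average reward.

**Theorem 3.4.** Let $D\subset\mathbb Q$. Suppose that a family $(\pi^\tau)$ satisfies $\tau\operatorname{Reg}_\tau(i_0,q|\pi^\tau)\to0$ for every $q\in D$. Then there is a sequence of policies satisfying (1.3) at $i_0$. In particular, such a sequence exists for every semialgebraic class with $\alpha<1$.

*Proof.* For $L\subset Z$, let $\mathcal M(L,q)$ be the MDP obtained from $q$ as follows. Every pair outside $L$ earns zero and leads to a new absorbing state with reward zero. Let $g_L$ be the optimal average reward of this MDP, and $V_{L,k}$ its optimal $k$-step reward.

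Define a policy $\hat\pi^\tau$ in two stages. First draw an independent time $\sigma$ with $P(\sigma=t)=\tau\beta^t$, and follow $\pi^\tau$ before time $\sigma$. Let $L$ be the set of pairs used at least $\tau^{-1/2}$ times before $\sigma$, and let $\hat q$ be the empirical law on $L$. From time $\sigma$ on, use an average-optimal stationary policy of $\mathcal M(L,\hat q)$.

Fix $q\in D$ and let $\tau\to0$. By the strong law of large numbers, the largest error of $\hat q$ on $L$ tends to zero in probability. In particular, the supports of $\hat q$ and $q$ agree on $L$ with probability tending to one. Since $r\ge0$, a stationary policy earns at least as much in the true MDP as in $\mathcal M(L,q)$. Lemma 1.1(iii) therefore gives
$$\psi(i_0,q|\hat\pi^\tau)\ge Eg_L(X_\sigma)-o(1).\tag{3.7}$$

To estimate the right side, let $\pi^\tau$ continue after $\sigma$, and fix $k$. By the hypothesis and Lemma 1.1(ii),
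$$Er(Z_\sigma)=\tau v_\tau(i_0,q|\pi^\tau)\to\psi(i_0,q).$$
The laws of $\sigma$ and $\sigma+s$ differ by at most $s\tau$ in total variation. So $Er(Z_{\sigma+s})$ has the same limit for each $s<k$.

If $Z_{\sigma+s}\notin L$ and $s<k$, then this pair has been used fewer than $\tau^{-1/2}+k$ times before time $\sigma+s$. Each trajectory has at most $m(\tau^{-1/2}+k+1)$ such times. Since $\sigma$ is independent of the trajectory,
$$P(Z_{\sigma+s}\notin L\text{ for some }s<k)\le k\tau m(\tau^{-1/2}+k+1)\to0.$$
Consequently,
$$\liminf_{\tau\to0}\frac1kEV_{L,k}(X_\sigma)\ge\psi(i_0,q).$$
As $k\to\infty$, we have $V_{L,k}/k\to g_L$ uniformly over the finitely many sets $L$ and states. Together with (3.7), this gives $\psi(i_0,q|\hat\pi^\tau)\to\psi(i_0,q)$. $\square$

Property (1.3) is pointwise in $q$. We do not claim that $\alpha<1$ is necessary for it.

## 4 Examples

**Example 4.1 (the regularly communicating case).** For $H\ge1$, let $D_H$ be the set of laws with
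$$\max_iv_\tau(i,q)-\min_iv_\tau(i,q)\le H.$$
We check that the recursion gives the familiar square-root rate:
$$\Phi_N(i,1_{D_H})\le CH\tau^{-1/2}.\tag{4.1}$$

Fix $n$ such that $B(n)\cap D_H$ is nonempty; other patterns contribute zero. For $q$ in this set, put
$$g_q=\tau\min_iv_\tau(i,q),\qquad h_q=v_\tau(\cdot,q)-g_q/\tau\in[0,H]^S.$$
For a pair $z$ at the state $i'$,
$$c_q(z)=g_q-r(z)+h_q(i')-\beta\sum_jq(z,j)h_q(j).$$
Lemma 2.1 and $n(z)\le1/\tau$ give
$$\sum_j|\beta q(z,j)-p_n(z,j)|\le C(1+n(z))^{-1/2}.$$
For any $f$, the vector $x=x_n^{i,f}$ satisfies $x(z)\le1+n(z)\le2/\tau$. If $\beta q$ is replaced by $p_n$ in $\sum_zx(z)c_q(z)$, the terms in $h_q$ telescope to $h_q(i)$. Hence
$$\Big|\sum_zx(z)c_q(z)-\sum_zx(z)\big(g_q-r(z)\big)\Big|\le CH\tau^{-1/2}.$$

Choose $q^\circ\in B(n)\cap D_H$ with $g_{q^\circ}$ within $\tau$ of the supremum. Choose $f$ using only pairs with $c_{q^\circ}=0$. Comparing $q$ with $q^\circ$ in the last display gives
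$$\sum_zx(z)c_q(z)\le CH\tau^{-1/2}\qquad\text{for all }q\in B(n)\cap D_H.$$
Every term of this sum is nonnegative, so each satisfies the same bound. Finally, $x(z)\lambda_n(e)q(e)\le\kappa$ on $B(n)$ by (2.5). Induction on $d$ now gives $\Phi_d(i,w)\le C^dH\tau^{-1/2}\|w\|$ for all weights vanishing outside $D_H$. This proves (4.1).

A regularly communicating law has a constant optimal average reward [16]. By Lemma 1.1(ii), it lies in $D_H$ with $H=\tau^{-1/4}$ for all small $\tau$. Theorems 3.1 and 3.4 thus recover the existence result of [11].

**Example 4.2 (every rational exponent).** Let $S=\{1,2,3,4\}$ and $i_0=1$. States 3 and 4 are absorbing. The reward is 1 in state 3 and 0 elsewhere. Fix a rational $\gamma>0$. For $|s|\le1/4$, put $\delta=\operatorname{sgn}(s)|s|^\gamma$, and define $q^s$ by Table 4.1.

*Table 4.1: Transition probabilities from states 1 and 2.*

| action | $j=1$ | $j=2$ | $j=3$ | $j=4$ |
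|---|---|---|---|---|
| wait | $1/2+s$ | $1/2-s$ | 0 | 0 |
| $+$ | 0 | 0 | $(1+\delta)/2$ | $(1-\delta)/2$ |
| $-$ | 0 | 0 | $(1-\delta)/2$ | $(1+\delta)/2$ |

The class $D=\{q^s:|s|\le1/4\}$ is compact and semialgebraic. Waiting has $c_{q^s}\in[1/4,1]$. The exit with the sign of $s$ has $c_{q^s}=0$, and the other exit has $c_{q^s}=\beta|s|^\gamma/\tau$.

Put $k=\tau^{-2/(\gamma+2)}$, and take $\tau$ so small that $k\ge16$. Let $n$ equal $k/2$ on the four waiting edges and zero elsewhere. For $s=\pm k^{-1/2}$, condition (2.1) reads $k^2/(1-4/k)\le(k+4)^2$, which is true. Thus (2.3) charges at least $1/4$ for waiting and at least $k/2$ for either exit. By (2.2),
$$\Phi_N(1,1_D)\ge\min\{k/2,(1+k)/4\}\ge k/4.$$

Conversely, wait $\lceil k\rceil$ steps and choose the exit by majority. By Hoeffding's inequality, the regret is at most
$$\lceil k\rceil+\tau^{-1}\sup_s|s|^\gamma e^{-2ks^2}=O(k).$$
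Hence $\alpha=2/(\gamma+2)$, which takes every rational value in $(0,1)$. A single law has $\alpha=0$, and deleting the waiting action gives $\alpha=1$.

**Example 4.3 (a logarithm is needed).** In Example 4.2, keep only $s=\pm1/4$. A majority decision after $\lceil8\log(1/\tau)\rceil$ steps has regret $O(\log(1/\tau))$. So $\alpha=0$, and $\Phi_N$ is bounded as $\tau\to0$.

Let $l=\lfloor\frac12\log_3(1/\tau)\rfloor$. A policy that waits at least $l$ steps with probability at least $1/2$ under $q^{1/4}$ has regret of order at least $l$. Any other policy takes one particular exit before time $l$ with probability at least $3^{-l}/4$ under both laws. That exit is wrong for one of them, which gives regret of order at least $\tau^{-1/2}$.

The minimax regret therefore has exact order $\log(1/\tau)$, and the logarithmic factor in Theorem 3.1 cannot be removed altogether. We do not claim that its power $2N$ is optimal.

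## References

[1] G. Bartók, D. P. Foster, D. Pál, A. Rakhlin and Cs. Szepesvári. Partial monitoring—classification, regret bounds, and algorithms. *Math. Oper. Res.* 39, 2014.

[2] S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[3] V. Boone and O.-A. Maillard. The regret lower bound for communicating Markov decision processes. arXiv:2501.13013.

[4] V. Boone and Z. Zhang. Achieving tractable minimax optimal regret in average reward MDPs. *NeurIPS*, 2024.

[5] K. Chatterjee, L. Doyen, J.-F. Raskin and O. Sankur. The value problem for multiple-environment MDPs with parity objective. arXiv:2504.15960.

[6] D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Ann. Statist.* 19, 1991.

[7] D. J. Foster, N. Golowich and Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*, 2023.

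[8] D. J. Foster, S. M. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487.

[9] T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.* 35, 1997.

[10] M. Hutter. Self-optimizing and Pareto-optimal policies in general environments based on Bayes-mixtures. arXiv:cs/0204040.

[11] T. Iki et al. A pattern-matrix learning algorithm for adaptive MDPs: the regularly communicating case. Research note.

[12] T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. *J. Mach. Learn. Res.* 11, 2010.

[13] M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49, 2002.

[14] J. Ok, A. Proutiere and D. Tranos. Exploration in structured reinforcement learning. arXiv:1806.00775.

[15] J. Pitman and W. Tang. Tree formulas, mean first passage times and Kemeny's constant of a Markov chain. *Bernoulli* 24, 2018.

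[16] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[17] D. Ryabko and M. Hutter. On the possibility of learning in reactive environments with arbitrary dependence. arXiv:0810.5636.
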